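\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tr}{\operatorname{tr}}

\title{Communication and Energy Limits of Zero-Order Federated Learning with Fixed-Point Forward Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-order (ZO) federated learning lets each device replace its gradient by one scalar obtained from two forward passes. Its energy consumption has been evaluated for low-precision weights, while its convergence guarantee assumes that the loss can be queried at any real vector. In this paper, we find the optimal number of rounds when the loss can be queried only on a fixed-point grid of spacing $h$. For a smooth nonconvex objective in dimension $d$ with Lipschitz sample losses, $N$ devices and packet success probability $p$, reaching gradient norm $\epsilon$ in the noise-dominated regime takes
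\[
\Theta\Big(\frac{1}{Np}\Big(\frac{d}{\epsilon^4}+\frac{d^2h}{\epsilon^5}\Big)\Big)
\]
rounds if $h\lesssim\epsilon/\sqrt d$, and is impossible if $h\gtrsim\epsilon/\sqrt d$. The lower bound holds for all adaptive randomized two-point protocols, once $d$ is polylogarithmic in $1/\epsilon$. The upper bound is attained with one quantized scalar in each direction. The second term exceeds the known ZO lower bounds by a factor of up to $\sqrt d$, and gradient methods do not pay it. On the coarsest usable grid, scalar feedback therefore needs $d^{3/2}$ times more rounds than gradient feedback in the worst case. For small $\epsilon$, the bound on forward passes also holds under unlimited reuse of samples, up to a factor $\sqrt{\log d}$.
\end{abstract}

\section{Introduction}

In federated learning (FL), edge devices train a common model by repeatedly sending updates to a server \cite{FL}. A gradient has $d$ entries, so its upload can dominate the time and energy spent by a wireless device. Mhanna and Assaad \cite{MA} proposed the digital zero-order method DZOFL, in which a device evaluates its loss at two perturbed models and uploads only the quantized difference. For smooth nonconvex objectives with Lipschitz sample losses, and in the presence of packet dropping, they bound the averaged squared gradient norm after $K$ rounds by $O(K^{-1/2+\upsilon})$ for any small $\upsilon>0$. They also report large savings in communication and energy.

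The energy model behind these savings charges a forward pass for weights stored on $M$ bits. In the quantized FL framework from which it is drawn \cite{Kim}, such weights lie on a fixed-point grid. The convergence analysis of \cite{MA} quantizes the messages, but evaluates the loss at arbitrary real vectors. We ask how fast any method of this kind can converge when its forward passes are confined to the grid.

Without the grid, the answer is largely known. Two-point methods use $O(d\epsilon^{-4})$ queries to reach gradient norm $\epsilon$ \cite{GL}, and concentration of measure keeps the dependence on $d$ linear for nonsmooth sample losses \cite{Shamir,KS}. The factor $d$ is necessary in convex optimization \cite{Duchi}, and the factor $\epsilon^{-4}$ is necessary with stochastic gradients \cite{Arj}. Their product was recently shown to be necessary. Zhang et al.\ \cite{Zhang} proved a joint bound for nonsmooth problems on a ball, and Xia and Yuan \cite{XY} proved $\Omega(d\epsilon^{-4})$ for smooth objectives on the whole space, even with sample reuse. The latter is the work closest to ours. Low-precision forward passes are studied in \cite{QuZO,SZ}, which design ZO estimators adapted to the quantizer. We know of no earlier lower bound for stochastic nonconvex problems that grows with the grid spacing.

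In this paper, we show that a grid of spacing $h$ multiplies the optimal number of rounds by
\begin{equation}\label{kappa}
\kappa=1+\frac{dLh}{\epsilon},
\end{equation}
where $L$ is the smoothness constant. Let $\Delta$ bound the initial gap and $G^2$ the mean squared Lipschitz constant of the sample losses. Under the conditions of Section \ref{conv}, the optimal number of rounds is
\begin{equation}\label{main}
K^*=\Theta\Big(\frac{dL\Delta G^2}{Np\,\epsilon^4}\,\kappa\Big),
\end{equation}
with absolute constants and no logarithmic factor. This holds for $h\le\epsilon/(8L\sqrt d)$, so $\kappa$ ranges from $1$ to order $\sqrt d$. Throughout this range, rounding a model changes its gradient by at most $\epsilon/8$. The grid is thus fine enough to represent a solution, and the extra cost is purely statistical.

Two difficulties arise. The first is to find how much noise a Lipschitz function can carry on a grid. It is classical that nonconvex Lipschitz functions on the discrete cube can fluctuate by $d^{1/4}$ \cite{LT}. We need a version of this effect that applies to every pair of grid points, and a matching variance inequality. We obtain the former from random Fourier features \cite{RR} with bounded frequencies, and the latter by rounding Gaussian perturbations.

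The second difficulty is that this noise is bounded, so a protocol could overcome it by placing its two queries far apart. Each stage of the hard objective must therefore give a bounded signal at all distances. We use hidden directions revealed in sequence, as in \cite{Carmon,Arj}. As in \cite{XY}, one set of coordinates enforces the order of the stages, another carries the directions to be estimated, and the protocol is compared with a run on truncated objectives. Our stages are ordered by a binary tree. Recursive constructions of other kinds appear in \cite{XY,OPW}.

The consequences are three. First, the factor $d$ saved in each message is, in the worst case, outweighed by a factor $d\kappa$ in the number of rounds. Second, at fixed precision the rate $K^{-1/2}$ gives way to $K^{-2/5}$ before the error reaches its floor. Third, a simple modification of DZOFL is optimal, including in its dependence on $N$ and $p$.

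\section{System Model and Proposed Algorithm}

\subsection{System Model}

There are $N$ devices, and the objective is
\begin{equation}
F(\theta)=\frac1N\sum_{i=1}^NF_i(\theta),\qquad F_i(\theta)=\E f_i(\theta,\xi_i),\qquad\theta\in\R^d.
\end{equation}
This is the objective of \cite{MA} divided by $N$. Samples are independent across devices and rounds. A forward pass returns $f_i(\theta,\xi_i)$ at a point $\theta$ of the grid $h\mathbb Z^d$. By convention, $h=0$ means that all of $\R^d$ is available. We model only the precision of the weights used in a forward pass. Overflow and the rounding of activations are ignored, and, as in \cite{Kim}, the model is updated in full precision.

A \emph{two-point protocol} operates as follows. In each round, each device is assigned two grid points, which may depend arbitrarily on shared randomness and on everything delivered so far. The device draws a fresh sample and evaluates its loss at both points. With probability $p\in(0,1]$, independently of everything else, both exact values are delivered. Otherwise they are discarded. After $K$ rounds the protocol outputs any $\hat\theta\in\R^d$.

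This class allows unlimited computation, an unlimited downlink and any quantization of the messages. Devices that store lost values and retransmit them are covered by our lower bound with $p=1$. We write $\mathcal S_k$ for the set of devices heard in round $k$, and $q=1-(1-p)^N$ for the probability that it is nonempty.

\subsection{Algorithm}

For $U$ uniform on $[0,1)^d$, define the stochastic rounding $[x]=h\lfloor x/h+U\rfloor$ coordinatewise, with $[x]=x$ if $h=0$. It satisfies $\E_U[x]=x$. Algorithm \ref{alg} is DZOFL with Gaussian perturbations, rounded query points and constant step sizes. The scalar quantizer is denoted by $Q$.

\begin{algorithm}[h]
\caption{DZOFL with Fixed-Point Forward Passes}\label{alg}
{\bfseries Input:} $\theta_0=0$, step sizes $\alpha,\gamma$, number of rounds $K$
\begin{algorithmic}[1]
\FOR{$k=0,\ldots,K-1$}
\STATE From shared randomness, all devices draw $\Phi_k\sim\mathcal N(0,I_d)$ and a fresh $U$, and form $X_k^\pm=[\theta_k\pm\gamma\Phi_k]$.
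\STATE Device $i$ computes $Y_{i,k}=f_i(X_k^+,\xi_{i,k})-f_i(X_k^-,\xi_{i,k})$ and uploads $Q(Y_{i,k})$.
\STATE The server forms $\bar Y_k=|\mathcal S_k|^{-1}\sum_{i\in\mathcal S_k}Q(Y_{i,k})$, or $\bar Y_k=0$ if $\mathcal S_k$ is empty, and broadcasts $Q(\bar Y_k)$.
\STATE All devices set $\theta_{k+1}=\theta_k-\alpha g_k$, where $g_k=\Phi_kQ(\bar Y_k)/(2\gamma)$.
\ENDFOR
\STATE Output $\hat\theta$, drawn uniformly from $\theta_0,\ldots,\theta_{K-1}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
A round uses two forward passes per device and one scalar in each direction, exactly as in DZOFL.
\end{remark}

\section{Limits on Energy and Communication Overhead Reduction}\label{limits}

Before stating the theorems, we explain what (\ref{main}) means for the three resources considered in \cite{MA}. In this section, Assumptions \ref{a1}--\ref{a4} hold, the quantizer parameter $\sigma$ is a constant, and $Np\le G^2/\epsilon^2$. All comparisons concern the worst case.

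\subsection{Communication Overhead}

Suppose that the devices instead upload stochastic gradients computed at the rounded model. For every $h\le\epsilon/(8L\sqrt d)$, this takes $K'=O(L\Delta G^2/(Np\epsilon^4))$ rounds (Remark \ref{fo}), hence $dK'$ scalars per device. Our hard instances have differentiable sample losses, so this baseline applies to them. A two-point protocol that sends one scalar per round uploads at least $K^*$ scalars per device, and
\begin{equation}
\frac{K^*}{dK'}=\Omega(\kappa).
\end{equation}
At full precision, scalar feedback gains at most a constant factor. At $h=\epsilon/(8L\sqrt d)$, it uploads $\Omega(\sqrt d)$ times more than the gradient method.

\subsection{Convergence Time}

Solving (\ref{main}) for the accuracy gives, within its range of validity,
\begin{equation}\label{rate}
\epsilon^2\asymp\Big(\frac{dL\Delta G^2}{NpK}\Big)^{1/2}+\Big(\frac{d^2L^2h\Delta G^2}{NpK}\Big)^{2/5}.
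\end{equation}
The exponent $1/2$ approached in \cite{MA} is attainable and optimal until $\epsilon$ falls to order $dLh$. From there down to order $\sqrt dLh$, the optimal exponent is $2/5$. Smaller errors cannot be guaranteed in any number of rounds.

\subsection{Energy Consumption}

In the $M$-bit format of \cite{Kim}, $h=2^{1-M}$ and a multiply-accumulate operation costs energy proportional to $M^\mu$, with $1<\mu<2$. As a function of $M$, the arithmetic energy of an optimal protocol is therefore proportional, up to constants, to
\begin{equation}
M^\mu\big(1+2^{M_*-M}\big),\qquad M_*=1+\log_2(dL/\epsilon).
\end{equation}
For $M_*\ge1$, the choice $M=\lceil M_*\rceil$ is optimal up to a constant factor. Below it, the number of forward passes grows exponentially with the number of bits removed, while the cost of a pass falls only polynomially.

\section{Convergence Analysis}\label{conv}

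Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants that may change between occurrences. The first three assumptions follow \cite{MA}.

\begin{assumption}\label{a1}
$F$ is twice continuously differentiable, $\|\nabla^2F\|\le L$, and $F(0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}\label{a2}
Each $f_i(\cdot,\xi_i)$ is $L_{\xi_i}$-Lipschitz on $\R^d$, with $\E L_{\xi_i}^2\le G^2$ and $\E|f_i(0,\xi_i)|<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
The quantizer uses fresh randomness at each call, and satisfies $\E Q(y)=y$ and $\E(Q(y)-y)^2\le\sigma y^2$.
\end{assumption}

Let $K^*$ be the least number of rounds in which some two-point protocol guarantees $\E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ on all instances satisfying Assumptions \ref{a1} and \ref{a2}. We begin with the upper bound.

\begin{theorem}\label{upper}
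Let Assumptions \ref{a1}--\ref{a3} hold and $0\le h\le\epsilon/(8L\sqrt d)$. With $c_1$ the absolute constant of Lemma \ref{moments}, set
\[
\Xi=(1+\sigma)^2d\Big(\frac1q+\frac{\kappa G^2}{Np\epsilon^2}\Big),\qquad
\gamma=\frac{\epsilon}{8L\sqrt d},\qquad\alpha=\frac1{16c_1Lq\Xi}.
\]
Then Algorithm \ref{alg} satisfies $\E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ for all $K\ge256c_1L\Delta\Xi/\epsilon^2$.

Proof: See Appendices \ref{appA} and \ref{appB}.
\end{theorem}

The lower bounds require a small enough target accuracy and a polylogarithmic dimension.

\begin{assumption}\label{a4}
For a sufficiently large absolute constant $C_0$,
\[
L\Delta\ge C_0\epsilon^2,\qquad G\ge C_0\,\epsilon\log^3\frac{L\Delta}{\epsilon^2},\qquad d\ge C_0\log^2\frac{L\Delta G^2}{\epsilon^4}.
\]
\end{assumption}

\begin{theorem}\label{lower}
Let Assumption \ref{a4} hold and $0\le h\le\epsilon/(L\sqrt d)$. Then
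\[
K^*\ge c\,\frac{dL\Delta G^2}{Np\,\epsilon^4}\Big(1+\frac{dLh}{\epsilon}\Big).
\]
This remains true if all devices have the same data distribution, $F$ has a global minimizer, and all sample losses are differentiable.

Proof: See Appendices \ref{appC} and \ref{appD}.
\end{theorem}

Proof sketch: The difference $y$ of two grid points satisfies $\|y\|_1\le\|y\|^2/h$. Let $R$ be of order $\epsilon/L$ and $w\in[-1,1]^d$. The function $\sqrt{hR}\cos(\langle w,\theta\rangle/R)$ is then $\sqrt2$-Lipschitz on the grid, although its slope on $\R^d$ is typically of order $\sqrt{dh/R}$. Its grid values extend to a Lipschitz sample loss, so a protocol confined to the grid faces noise with $\kappa$ times the usual variance. We add this noise to an objective with order $L\Delta/\epsilon^2$ stages. Each stage hides a direction that can be observed only through bounded linear measurements, and learning it takes order $d\kappa G^2/\epsilon^2$ delivered pairs.

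Since $q\ge\frac12\min\{1,Np\}$, Theorems \ref{upper} and \ref{lower} together give (\ref{main}) whenever $Np\le\kappa G^2/\epsilon^2$. This is what we call the noise-dominated regime.

A device could also evaluate one sample many times, choosing the points adaptively in order to cancel the noise. For small $\epsilon$, this gains very little.

\begin{theorem}\label{reuse}
In addition to the conditions of Theorem \ref{lower}, let $G^2\ge C_0d\epsilon^2$. Consider a randomized algorithm that makes at most $n$ forward passes, each at an adaptively chosen grid point and with either a new sample or any earlier one. If it guarantees $\E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ under Assumptions \ref{a1} and \ref{a2}, then
\[
n\ge c\,\frac{dL\Delta G^2}{\epsilon^4}\cdot\frac{\kappa}{\sqrt{\log(2\kappa)}}.
\]

Proof: See Appendices \ref{appC} and \ref{appD}.
\end{theorem}

Finally, the range of $h$ in Theorem \ref{upper} can be enlarged by at most a constant factor.

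\begin{theorem}\label{floor}
If $L\Delta\ge C\epsilon^2$, $G\ge C\epsilon$ and $h\ge C\epsilon/(L\sqrt d)$, then $K^*=\infty$, even without sample noise.

Proof: See Appendix \ref{floorproof}.
\end{theorem}

For comparison, the basic bound of \cite{XY} is $\Omega(dG^2B/\epsilon^4)$ with $B=\min\{L\Delta,G^2\}$, in dimension at least $B/\epsilon^2$ times a logarithm. Its extensions stay linear in $\Delta$ while $L\Delta/\epsilon^2$ is at most a fixed power of $G/\epsilon$. Besides the factor $\kappa$, Theorem \ref{lower} needs only polylogarithmic dimension and allows $L\Delta/\epsilon^2$ up to $\exp(c(G/\epsilon)^{1/3})$. On the other hand, \cite{XY} handles sample reuse without the extra condition of Theorem \ref{reuse}.

\section{Numerical Illustration}

We ran no experiments, and only evaluate the thresholds above with absolute constants omitted. The network trained in \cite{MA} has $d=45362$ weights and is costed at $M=16$ bits. With $h=2^{-15}$, we have $dh\approx1.4$ and $\sqrt d\,h\approx0.0065$. The second term of (\ref{rate}) is then the larger one for $0.0065\lesssim\epsilon/L\lesssim1.4$, a range of ratio $\sqrt d\approx213$. These figures do not contradict the measurements in \cite{MA}, since a given classification task may be far from the worst case.

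\section{Conclusion}

We determined the optimal number of rounds of two-point ZO federated learning with fixed-point forward passes in the noise-dominated regime. The grid multiplies it by $1+dLh/\epsilon$, and a rounded Gaussian version of DZOFL attains the optimum. The assumptions of \cite{MA} therefore cannot guarantee more than a constant-factor saving in total communication over gradient methods, and at low precision they allow a loss of order $\sqrt d$. For reusable samples, we leave open whether the factor $\sqrt{\log(2\kappa)}$ and the condition $G^2\ge C_0d\epsilon^2$ can be removed.

\appendices

\section{Analysis of $g_k$}\label{appA}

The appendices use the following standard facts \cite{BLM}.
\begin{itemize}
\item (Efron--Stein.) The variance of a function of independent variables is at most the sum of its expected conditional variances in each variable given the others.
\item (Gaussian Poincar\'e and concentration.) If $Z\sim\mathcal N(0,I)$ and $u$ is locally Lipschitz, then $\Var u(Z)\le\E\|\nabla u(Z)\|^2$. If $u$ is $b$-Lipschitz, each tail of $u(Z)-\E u(Z)$ beyond $t$ has probability at most $e^{-t^2/(2b^2)}$.
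\item (Spherical caps.) If $v$ is uniform on the unit sphere of $\R^n$ and $u$ is a unit vector, then $\mathbb P(\langle v,u\rangle>1/2)\le Ce^{-cn}$.
\end{itemize}
In this appendix we condition on $\theta_k=\theta$ and drop the index $k$. Let $\tilde F(x)=F(x)-F(\theta)-\langle\nabla F(\theta),x-\theta\rangle$.

\begin{lemma}\label{variance}
Let $h\le\gamma$ and $X=[\theta+\gamma\Phi]$. For every $1$-Lipschitz $f$,
\[
\Var f(X)\le2\gamma^2+2h\gamma\sqrt d.
\]
Moreover, $\Var\tilde F(X)\le4L^2\gamma^4d$.
\end{lemma}

\begin{lemma}\label{moments}
Under the conditions of Theorem \ref{upper}, $\E g=q(\nabla F(\theta)+b)$ with $\|b\|\le\epsilon/4$. For an absolute constant $c_1$,
\[
\E\|g\|^2\le c_1q^2\,\Xi\,\big(\|\nabla F(\theta)\|^2+\epsilon^2\big).
\]
\end{lemma}

\subsection{Proof of Lemma \ref{variance}: Variance after Rounding}

Suppose that $|u(x)-u(y)|\le a+b\varrho(x,y)$ for a metric $\varrho$. Then $\tilde u(x)=\inf_y\{u(y)+b\varrho(x,y)\}$ is $b$-Lipschitz and $0\le u-\tilde u\le a$. Under any probability measure, the standard deviations therefore satisfy
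\begin{equation}\label{infconv}
\sd(u)\le a/2+\sd(\tilde u).
\end{equation}

Given $\Phi$, the point $X$ is determined by $d$ independent bits. Changing $r$ of them changes $f(X)$ by at most $h\sqrt r\le\frac h2d^{1/4}+\frac h2d^{-1/4}r$. By (\ref{infconv}) for the Hamming metric and Efron--Stein,
\[
\Var(f(X)\mid\Phi)\le h^2\sqrt d/4\le w^2/4,\qquad\text{where }w^2=h\gamma\sqrt d.
\]

Next, round two points $x,y$ with the same $U$. The $j$th coordinate of $([x]-[y])/h$ takes at most two adjacent integer values and has mean $(x^j-y^j)/h$. Its variance is thus at most $|x^j-y^j|/h$. With $r=\|x-y\|$, this gives $\E\|[x]-[y]\|^2\le r^2+h\sqrt d\,r$. Hence $\bar f(x)=\E_Uf([x])$ satisfies
\[
|\bar f(x)-\bar f(y)|\le r+w\sqrt{r/\gamma}\le\frac w2+\Big(1+\frac w{2\gamma}\Big)r.
\]
By (\ref{infconv}) and the Gaussian Poincar\'e inequality, $\sd\bar f(\theta+\gamma\Phi)\le\gamma+3w/4$. The law of total variance gives $\Var f(X)\le2\gamma^2+\frac98w^2+\frac14w^2$, which proves the first claim.

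For the second claim, the case $h=0$ is the Gaussian Poincar\'e inequality. If $h>0$, then $X$ is a vertex of the grid cell containing $\theta+\gamma\Phi$. Let $V^j$ be the difference quotient of $\tilde F$ along the edge of this cell that meets $X$ in direction $j$. We have $|V^j-\partial_j\tilde F(X)|\le Lh/2$ and $\|\nabla\tilde F(X)\|\le L\|X-\theta\|$, so
\[
\E\|V\|^2\le2L^2d(\gamma^2+h^2/4)+L^2h^2d/2\le3L^2\gamma^2d.
\]
Efron--Stein gives $\E\Var(\tilde F(X)\mid\Phi)\le\frac{h^2}4\E\|V\|^2$. The function $x\mapsto\E_U\tilde F([x])$ is the multilinear interpolation of $\tilde F$, and its gradient at $\theta+\gamma\Phi$ is almost surely $\E(V\mid\Phi)$. Its variance is thus at most $\gamma^2\E\|V\|^2$. The two bounds add up to at most $4L^2\gamma^4d$.

\subsection{Proof of Lemma \ref{moments}: Bias and Expected Squared Norm}

Let $Y_F=F(X^+)-F(X^-)$. Given its size, $\mathcal S$ is a uniform subset of the devices. Since $Q$ is unbiased and $\Phi$ is symmetric,
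\[
\E g=\frac q{2\gamma}\E(\Phi Y_F)=\frac q\gamma\E(\Phi F(X^+))=q(\nabla F(\theta)+b),\qquad b=\frac1\gamma\E(\Phi\tilde F(X^+)).
\]
By Cauchy--Schwarz in each direction and Lemma \ref{variance}, $\|b\|\le\sd(\tilde F(X^+))/\gamma\le2L\gamma\sqrt d=\epsilon/4$.

The points $X^+$ and $X^-$ have the same law, and $h\sqrt d/\gamma\le8\kappa$. Lemma \ref{variance} therefore gives
\[
\E Y_i^2\le C\gamma^2\kappa G^2,\qquad\E Y_F^2\le C\gamma^2(\|\nabla F(\theta)\|^2+\epsilon^2).
\]
On the event $\mathcal E=\{\|\Phi\|^2>2d\}$ we have $\|X^\pm-\theta\|\le2\gamma\|\Phi\|$. Hence, on $\mathcal E$,
\[
|Y_i|\le4\gamma L_{\xi_i}\|\Phi\|,\qquad|Y_F|\le4\gamma\|\Phi\|\big(\|\nabla F(\theta)\|+2L\gamma\|\Phi\|\big).
\]
Also $\E(\|\Phi\|^{2r}\mathbf 1_{\mathcal E})\le2^r\E\big|\|\Phi\|^2-d\big|^r\le Cd^{r/2}$ for $r=2,3$. Splitting according to $\mathcal E$, we obtain
\begin{equation}\label{weighted}
\E\|\Phi\|^2Y_i^2\le Cd\gamma^2\kappa G^2,\qquad\E\|\Phi\|^2Y_F^2\le Cd\gamma^2(\|\nabla F(\theta)\|^2+\epsilon^2).
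\end{equation}

Condition on $\Phi$, $U$ and $|\mathcal S|=n\ge1$. The variables $Q(Y_i)$ are independent, and their means average to $Y_F$. A given device is heard with probability $n/N$, and all pairs of distinct devices are heard with the same probability, which is at most $n^2/N^2$. Expanding the square gives
\[
\E(\bar Y^2\mid\Phi,U,n)\le Y_F^2+\frac{1+\sigma}{nN}\sum_{i=1}^N\E(Y_i^2\mid\Phi,U).
\]
Since $\E(|\mathcal S|+1)^{-1}\le1/(Np)$ and $q\ge\frac12\min\{1,Np\}$,
\[
\E\frac{\mathbf 1\{\mathcal S\neq\emptyset\}}{|\mathcal S|}\le\min\Big\{q,\frac2{Np}\Big\}\le\frac{8q^2}{Np}.
\]
The downlink quantizer contributes a further factor $1+\sigma$. Together with (\ref{weighted}), this yields
\[
\E\|g\|^2\le C(1+\sigma)^2d\Big(q\big(\|\nabla F(\theta)\|^2+\epsilon^2\big)+\frac{q^2\kappa G^2}{Np}\Big),
\]
which implies the claim.

\section{Convergence of the Algorithm}\label{appB}

We prove Theorem \ref{upper}. By smoothness, Lemma \ref{moments} and the choice of $\alpha$,
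\begin{align*}
\E(F(\theta_{k+1})\mid\theta_k)
&\le F(\theta_k)-\frac{\alpha q}2\|\nabla F(\theta_k)\|^2+\frac{\alpha q\epsilon^2}{32}+\frac{\alpha q}{32}\big(\|\nabla F(\theta_k)\|^2+\epsilon^2\big).
\end{align*}
Summing over $k$ and using $K\ge16\Delta/(\alpha q\epsilon^2)$, we get
\[
\E\|\nabla F(\hat\theta)\|^2\le\frac{32\Delta}{15\alpha qK}+\frac{2\epsilon^2}{15}\le\frac{4\epsilon^2}{15}.
\]

\begin{remark}\label{fo}
For differentiable sample losses, let $g$ instead be the average of the delivered gradients $\nabla f_i([\theta],\xi_i)$, quantized coordinatewise. Its bias satisfies $\|b\|\le Lh\sqrt d\le\epsilon/8$. The aggregation step above gives the second-moment bound of Lemma \ref{moments} with $\Xi$ replaced by $C(1+\sigma)^2(1/q+G^2/(Np\epsilon^2))$. The same descent argument then gives the bound on $K'$ used in Section \ref{limits}.
\end{remark}

\section{Analysis of the Hard Objective}\label{appC}

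We work in normalized units. Let $m\ge1$, $T=2^m$ and $d\ge2m$. Write $x=(x_0,x_1,\ldots,x_m)$, where $x_1,\ldots,x_m$ have dimension $d_1=\lfloor d/(2m)\rfloor$ and $x_0$ has dimension $d_0=d-md_1\ge d/2$.

Number the nodes of the complete binary tree with $T$ leaves as $1,\ldots,2T-1$, in in-order. The level $\ell$ of node $j$ is the exponent of $2$ in $j$. The leaves are the odd numbers, the root is $T$, and an internal node has children $j^\pm=j\pm2^{\ell-1}$. For a leaf $k<2T-1$, the node $k+1$ is the lowest ancestor that has $k$ in its left subtree.

Each node $j$ of level $\ell$ carries a vector $v_j$ in the space of $x_\ell$. The family $v=(v_j)$ is \emph{admissible} if $\|v_j\|=1$ at internal nodes and $\frac12\le\|v_j\|\le2$ at leaves. Put $\tau(z)=\sqrt{1+\|z\|^2}$ and $\rho(z)=\nabla\tau(z)=z/\tau(z)$, and define
\[
t_j(x)=\begin{cases}\langle v_j,\rho(x_0)\rangle,&j\text{ a leaf},\\
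\langle v_j,x_\ell\rangle-\frac12\tau(x_\ell),&j\text{ internal, of level }\ell.\end{cases}
\]

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\phi(t)=\pi+2\arctan t$, so that $0<\phi<7$, $\phi'>0$, and $\phi'\ge1$ on $[-1,1]$. Let $\omega:\R\to\R$ be smooth, with $\omega(0)=0$ and with $\frac12\le\omega'\le1$ and $|\omega''|\le1$ on $[-2,2]$. Set $D_0=11$ and, for $\ell\ge1$,
\[
r_\ell=1+\frac{2^\ell}{\ell^2},\qquad D_\ell=2D_{\ell-1}+2r_\ell+1,\qquad
\delta_\ell(t)=\int_t^\infty\psi(u)\psi(2r_\ell+1-u)\,du.
\]
The function $\delta_\ell$ is nonincreasing, takes values in $[0,2r_\ell+1]$, is constant on $(-\infty,0]$, and has slope $-1$ on $[1,2r_\ell]$.

For a leaf $k$ and an internal node $j$ of level $\ell$, define
\begin{align}
P_k&=9-\omega(t_k)-\psi(8t_k-1)\,\phi(t_{k+1}),\label{leaf}\\
P_j&=(1-\psi_j)(P_{j^-}+D_{\ell-1})+\psi_jP_{j^+}+\delta_\ell(t_j),\qquad\psi_j=\psi(t_j/r_\ell-1).\label{node}
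\end{align}
The last term of (\ref{leaf}) is omitted for $k=2T-1$. The hard objective is
\begin{equation}
H(x)=P_T(x)+\frac1{16}\sum_{\ell=0}^m\tau(x_\ell).
\end{equation}
Informally, aligning $x_0$ with a leaf vector $v_k$ exposes $v_{k+1}$, and moving along $v_{k+1}$ activates the next leaf.

Expanding (\ref{node}) gives each leaf function $P_k$ a weight $\pi_k$, which is a product of factors $\psi_j$ or $1-\psi_j$ over its ancestors. These weights are nonnegative and sum to one. For a leaf $k$, we call $x$ \emph{$k$-safe} if $t_k(x)\le1/8$ and $t_j(x)\le0$ for all internal $j>k$. Let $H_k$ be obtained from $H$ by replacing $t_j$ with $0$ for all internal $j>k$ and deleting the last term of $P_k$.

\begin{lemma}\label{regular}
For admissible $v$, the function $H$ is smooth and attains its minimum. For an absolute constant $C_1\ge1$,
\[
H(0)-\min H\le C_1T,\qquad\|\nabla H\|\le C_1m^3,\qquad\|\nabla^2H\|\le C_1,\qquad\sum_k\|\nabla\pi_k\|\le C_1.
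\]
\end{lemma}

\begin{lemma}\label{gradient}
If $v$ is admissible and $x$ is $k$-safe for some leaf $k$, then $\|\nabla H(x)\|\ge1/128$.
\end{lemma}

\begin{lemma}\label{truncate}
We have $H=H_k$ at all $k$-safe points. Moreover, $H_k=a_k-\bar\pi_k\,\omega(t_k)$, where the functions $a_k$ and $\bar\pi_k$ depend only on $v_1,\ldots,v_{k-1}$, and $\bar\pi_k$ is $C$-Lipschitz with values in $[0,1]$.
\end{lemma}

\subsection{Proof of Lemma \ref{regular}: Gap and Smoothness}

By induction, $0\le P_j\le D_\ell$ at level $\ell$. Since $\sum_\ell(2r_\ell+1)2^{-\ell}<\infty$, we have $D_\ell\le C2^\ell$. As $\tau$ is coercive and is minimized at $0$, the minimum of $H$ is attained and the gap is at most $D_m$.

All $t_j$, all $\delta_\ell(t_j)$ and all leaf functions have first and second derivatives bounded by $C$. At an internal node, $\|\nabla^2t_j\|\le1/(2\tau(x_\ell))$ and $t_j\le\tau(x_\ell)/2$. The derivatives of $\psi_j$ vanish unless $t_j\ge r_\ell$, so
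\[
\|\nabla\psi_j\|\le C/r_\ell,\qquad\|\nabla^2\psi_j\|\le C/r_\ell^2.
\]
Each level adds at most $2C/r_\ell$ to $\sum_k\|\nabla\pi_k\|$, and $\sum_\ell1/r_\ell<\infty$. This proves the last bound.

Let $B_j=P_{j^-}+D_{\ell-1}-P_{j^+}\in[0,2D_{\ell-1}]$. Then
\[
\nabla P_j=(1-\psi_j)\nabla P_{j^-}+\psi_j\nabla P_{j^+}-B_j\nabla\psi_j+\nabla(\delta_\ell(t_j)).
\]
The last two terms have norm at most $C\ell^2$. Hence $\|\nabla P_j\|\le C(1+\ell)^3$, which gives the gradient bound. Differentiating again,
\[
\nabla^2P_j=(1-\psi_j)\nabla^2P_{j^-}+\psi_j\nabla^2P_{j^+}+\nabla^2(\delta_\ell(t_j))+E_j,
\]
where $\|E_j\|\le2\|\nabla\psi_j\|\|\nabla B_j\|+B_j\|\nabla^2\psi_j\|\le C\ell^52^{-\ell}$.

Unroll this identity from the root. At each level, the nodes receive nonnegative weights that sum to one. The leaves contribute at most $C$, and the matrices $E_j$ contribute at most $C\sum_\ell\ell^52^{-\ell}\le C$. The terms $\nabla^2(\delta_\ell(t_j))$ from different levels occupy different diagonal blocks, so together they also contribute at most $C$. The same applies to the terms $\tau(x_\ell)/16$.

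\subsection{Proof of Lemma \ref{gradient}: Safe Points Are Not Stationary}

Walk down from the root. At an internal node $j$ of level $\ell$, go left if $t_j(x)<1$, go right if $t_j(x)>2r_\ell$, and stop otherwise. Let $j$ be the node where the walk ends. At each ancestor $i$ of $j$, the function $\psi_i$ is constant near $x$. Thus, near $x$,
\begin{equation}\label{local}
H=P_j+\sum_{i\text{ ancestor of }j}\delta_{\ell(i)}(t_i)+\frac1{16}\sum_\ell\tau(x_\ell)+\text{constant},
\end{equation}
where $\ell(i)$ is the level of $i$. For any internal node $i$, the derivative of $t_i$ along $v_i$ is at least $1/2$. We distinguish three cases.

\emph{1) The node $j$ is internal, of level $\ell$.} The ancestor terms in (\ref{local}) do not involve $x_\ell$, and $P_j$ involves it only through $t_j$. Within $P_{j^-}$ and $P_{j^+}$, the variable $t_j$ occurs only in the leaf $j-1$, whose function is nonincreasing in $t_j$. Since $B_j\ge0$, we get $\partial P_j/\partial t_j\le\delta_\ell'(t_j)=-1$. The derivative of $H$ along $v_j$ is thus at most $-1/2+1/16$.

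\emph{2) The node $j$ is a leaf and $t_j\le1/4$.} Write $\tau=\tau(x_0)$, $\rho=\rho(x_0)$, $u=v_j/\|v_j\|$ and $y=\langle u,\rho\rangle\le1/2$. By (\ref{leaf}),
\[
\nabla_{x_0}H=-\lambda\nabla t_j+\rho/16\quad\text{with }\lambda\ge1/2,\qquad\nabla t_j=\|v_j\|(u-y\rho)/\tau.
\]
Take $e=u-\rho$, so that $\|e\|\le2$. Using $1-y^2\ge1-\|\rho\|^2=\tau^{-2}$,
\[
\langle\nabla t_j,e\rangle=\frac{\|v_j\|}\tau\Big(1-y^2-\frac y{\tau^2}\Big)\ge\frac1{4\tau^3},\qquad
\langle\rho,e\rangle=y-1+\frac1{\tau^2}\le\frac1{\tau^2}-\frac12.
\]
It follows that
\[
\langle\nabla_{x_0}H,e\rangle\le-\frac1{8\tau^3}+\frac1{16\tau^2}-\frac1{32}\le-\frac1{64},
\]
as one sees by treating $\tau\le2$ and $\tau\ge2$ separately. Hence $\|\nabla H\|\ge1/128$.

\emph{3) The node $j$ is a leaf and $t_j>1/4$.} If $j=2T-1$, the walk went right at $2T-2$, so $t_{2T-2}>0$ and $x$ is safe for no leaf. Thus $j<2T-1$. Then $i=j+1$ is an ancestor at which the walk went left, so $t_i<1$. Let $\ell$ be its level and $z=x_\ell$. By (\ref{local}),
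\[
\nabla_zH=-\lambda\nabla t_i+\rho(z)/16,\qquad\lambda=\phi'(t_i)-\delta_\ell'(t_i)\ge0.
\]
If $t_i\ge-1$, then $\lambda\ge1$ and the derivative along $v_i$ is at most $-1/2+1/16$. If $t_i<-1$, then $\|z\|\ge1/3$, because $t_i$ is $\frac32$-Lipschitz and equals $-\frac12$ at $z=0$. In that case $\langle\nabla t_i,z\rangle=t_i+1/(2\tau(z))<0$. The derivative of $H$ along $z/\|z\|$ is then at least $\|\rho(z)\|/16\ge1/64$.

\subsection{Proof of Lemma \ref{truncate}: Hiding the Later Stages}

If $t_j\le0$ at an internal node, then $\psi_j=0$ and $\delta_\ell(t_j)=\delta_\ell(0)$. Every leaf $k'>k$ lies in the right subtree of the internal node $k'-1>k$. It therefore has weight zero in $H_k$, and also in $H$ at a $k$-safe point. At such a point the last term of $P_k$ vanishes as well. Finally, a leaf $k'<k$ involves only $v_{k'}$ and $v_{k'+1}$, and $k'+1<k$.

This proves the equality and the stated form of $H_k$, with $\bar\pi_k$ the product of $\psi_j$ over the ancestors $j<k$ of $k$. The Lipschitz constant of this product is at most $\sum_\ell C/r_\ell\le C$.

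\section{Lower Bounds}\label{appD}

Let $\eta\ge0$ be the normalized grid spacing, and put $\bar\kappa=1+d\eta$. For $\eta>0$, the difference $y$ of two grid points satisfies
\begin{equation}\label{l1}
\|y\|_1\le\|y\|^2/\eta.
\end{equation}
We define two sample functions $H^\xi=H+n_\xi$, each with a noise amplitude $A>0$.

\emph{Model (a), for fresh samples.} Take $\omega(t)=t$ and
\begin{equation}
n_\xi(x)=A\Big(Z_0+\sum_{i=1}^3\big(Z_i\cos\langle w_i,x\rangle+Z_i'\sin\langle w_i,x\rangle\big)\Big).
\end{equation}
The $Z_i,Z_i'$ are standard normal, the $w_i$ are uniform on $[-1,1]^d$, and all are independent. A query is a pair of points evaluated with a fresh sample.

\emph{Model (b), for reusable samples.} Take $A\ge2$ and $\omega(t)=\int_0^te^{-u^2/(4A^2)}du$, which meets the requirements of Appendix \ref{appC}. A sample consists of independent vectors $\zeta_k\sim\mathcal N(0,I_{d_0})$, one for each leaf. The function $H^\xi$ is obtained by replacing the term $\omega(t_k)$ in (\ref{leaf}) with
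\begin{equation}\label{noisyleaf}
\omega\big(\langle v_k+A\zeta_k,\tilde\rho(x_0)\rangle\big),\qquad\tilde\rho(z)=\frac z{\sqrt{1+\|z\|^2/2}}.
\end{equation}
A query is one point evaluated with a new or an earlier sample.

\begin{lemma}\label{noise}
Let $v$ be admissible. In both models $\E n_\xi=0$, and the Lipschitz constant of $n_\xi$ on the grid satisfies
\[
\E\Lip(n_\xi)^2\le\begin{cases}CA^2d/\bar\kappa&\text{in model (a)},\\
CA^2\big(m+d\sqrt{\log(2\bar\kappa)}/\bar\kappa\big)&\text{in model (b)}.\end{cases}
\]
The grid values of $n_\xi$ extend to a smooth random function on $\R^d$ that has mean zero everywhere and obeys the same bounds with a larger $C$.
\end{lemma}

\begin{lemma}\label{info}
There are absolute constants $c_2,C_2$ with the following property. Suppose that $n\le c_2Td^2A^2$ and $d_1\ge C_2\log((n+1)T)$. In either model, for every randomized algorithm making at most $n$ queries, there is an admissible $v$ for which the output satisfies $\|\nabla H(\hat x)\|\ge1/128$ with probability at least $1/2$.
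\end{lemma}

\subsection{Proof of Lemma \ref{noise}: Lipschitz Constant on the Grid}

\emph{Model (a).} The mean is clearly zero. For grid points $x,x'$ and $y=x-x'$, the vector $(\cos\langle w_i,\cdot\rangle,\sin\langle w_i,\cdot\rangle)$ changes by at most
\[
\min\{2,\|y\|_1\}\le\min\{\sqrt{2/\eta},\sqrt d\}\,\|y\|\le\sqrt{3d/\bar\kappa}\,\|y\|.
\]
Here we used (\ref{l1}) and $\min\{2,t\}\le\sqrt{2t}$. The bound follows by Cauchy--Schwarz.

\emph{Model (b).} Let $\mathsf N$ be the standard normal distribution function, so that $\omega(t)=2A\sqrt\pi\,(\mathsf N(t/(\sqrt2A))-\frac12)$. For a standard normal $Z$, we have $\E\,\mathsf N(a+bZ)=\mathsf N(a/\sqrt{1+b^2})$. Since $\tilde\rho/\sqrt{1+\|\tilde\rho\|^2/2}=\rho$, the mean of (\ref{noisyleaf}) is exactly $\omega(t_k)$. Thus $n_\xi(x)=-\sum_k\pi_k(x)e_k(x_0)$, where $e_k$ is the centered version of (\ref{noisyleaf}). As $|e_k|\le CA$, Lemma \ref{regular} gives
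\[
\Lip(n_\xi)\le CA+\max_k\Lip(e_k).
\]
We have $|\omega|\le2A$, $|\omega'|\le1$ and $|t\omega'(t)|\le A$. The denominator of $\tilde\rho$ is at least $1$, and its logarithm is $1$-Lipschitz. Changing first the denominator and then the numerator, we get, with $y=z-z'$,
\[
|e_k(z)-e_k(z')|\le CA\big(\|y\|+\min\{1,|\langle\zeta_k,y\rangle|\}\big).
\]
For $\beta\ge0$, let $\zeta_k^\beta$ be $\zeta_k$ minus its projection onto $[-\beta,\beta]^{d_0}$. By (\ref{l1}),
\[
\min\{1,|\langle\zeta_k,y\rangle|\}\le\sqrt{\beta\|y\|_1}+\|\zeta_k^\beta\|\|y\|\le\big(\sqrt{\beta/\eta}+\|\zeta_k^\beta\|\big)\|y\|,
\]
where the first term is absent if $\beta=0$. The norm $\|\zeta_k^\beta\|$ is a $1$-Lipschitz function of $\zeta_k$, and its second moment is $d_0\E(|Z|-\beta)_+^2\le de^{-\beta^2/2}$. Gaussian concentration and a union bound over the $2^m$ leaves give
\[
\E\max_k\|\zeta_k^\beta\|^2\le C(de^{-\beta^2/2}+m).
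\]
If $d\eta\le1$, take $\beta=0$. Otherwise take $\beta=\sqrt{2\log\bar\kappa}$ and use $1/\eta\le2d/\bar\kappa$. This proves the bound.

\emph{Extension.} There is nothing to do if $\eta=0$. Otherwise let $L_\xi$ be the Lipschitz constant on the grid, and set
\[
u_\xi(x)=\inf_{y\in\eta\mathbb Z^d}\big\{n_\xi(y)+2L_\xi(\|x-y\|-\eta/4)_+\big\}.
\]
This variant of McShane's extension is $2L_\xi$-Lipschitz. It equals $n_\xi(y)$ within distance $\eta/4$ of each grid point $y$, because there $\|x-y'\|-\eta/4\ge\|y-y'\|/2$ for every other grid point $y'$. Convolving with a smooth probability density supported in a ball of radius $\eta/4$ preserves the grid values and the Lipschitz bound. The mean of the result is smooth, is $2\E L_\xi$-Lipschitz, and vanishes on the grid. Subtracting this mean gives the required extension.

\subsection{Proof of Lemma \ref{info}: Cost of the Stages}

Draw the $v_j$ independently, uniformly on the unit sphere at internal nodes and from $\mathcal N(0,I/d_0)$ at leaves. We run the algorithm in an auxiliary experiment that has a \emph{current leaf} $k$, initially $1$. Queries are answered with $H_k$ in place of $H$, and the noise is inserted as before.

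The \emph{history} contains the algorithm's randomness, all earlier answers and all $v_j$ with $j<k$. In model (a), it also contains the frequencies $w_i$ of the past queries. In model (b), it contains the vectors $\zeta_j$, $j<k$, of all samples.

We show below that each answer is determined by such variables and by at most two measurements
\[
\langle a,v_k\rangle+sZ,
\]
which we also add to the history. Here $a$ and $s$ are known before the measurement, and $Z$ is standard normal given $v$ and everything preceding it. The \emph{cost} of a measurement is $\|a\|^2/s^2$. Once the cost accumulated at the current leaf exceeds $d_0^2/192$, the next leaf becomes current for the following query. If this happens at the last leaf, the experiment halts.

\emph{Step 1: A query has conditional expected cost at most $C/A^2$.}

In model (a), let $x,x'$ be the query and reveal the frequencies of its sample. The variables $n_\xi(x)$ and $n_\xi(x')$ are then jointly Gaussian with equal variances, so their sum and difference are independent. By Lemma \ref{truncate}, the sum of the two answers gives a measurement with $\|a\|\le2$ and $s^2\ge4A^2$. If $x\ne x'$, their difference gives a measurement with
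\[
\|a\|=\|\bar\pi_k(x)\rho(x_0)-\bar\pi_k(x')\rho(x_0')\|\le Cr,\qquad s^2=4A^2\sum_{i=1}^3\sin^2(W_i/2).
\]
Here $r=\min\{1,\|x-x'\|\}$, and $W_i\in[-\pi,\pi)$ is $\langle w_i,x-x'\rangle$ reduced modulo $2\pi$.

Every hyperplane section of a cube of side one has volume at most $\sqrt2$ \cite{Ball}. The density of $\langle w_i,x-x'\rangle$ is therefore at most $1/(\sqrt2r)$. It is also log-concave, hence unimodal, so the density of $W_i$ is at most $1/(2\pi)+\sqrt2/r\le2/r$. For $W=(W_1,W_2,W_3)$, we obtain
\[
\E\|W\|^{-2}\le\frac1{r^2}+\frac8{r^3}\int_{u\in\R^3,\ \|u\|\le r}\frac{du}{\|u\|^2}\le\frac C{r^2}.
\]
Since $s^2\ge4A^2\|W\|^2/\pi^2$, the expected cost is at most $C/A^2$.

In model (b), the proof of Lemma \ref{truncate} applies unchanged with the terms (\ref{noisyleaf}). The answer is thus determined by the history and $\langle v_k+A\zeta_k,\tilde\rho(x_0)\rangle$. Project $\tilde\rho(x_0)$ orthogonally to the directions already measured with this sample at this leaf. If the projection is zero, no measurement is needed. Otherwise normalize it to a unit vector $a$ and reveal $\langle a,v_k\rangle+A\langle a,\zeta_k\rangle$. The vector $\zeta_k$ was not used before $k$ became current, so by orthogonality $\langle a,\zeta_k\rangle$ is standard normal given $v$ and the history. The cost is $1/A^2$.

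Halting requires a total cost above $Td_0^2/192$. By Markov's inequality, it has probability at most $1/4$ when $c_2$ is small enough.

\emph{Step 2: The queried points and the output are safe.}

Condition on the history at a moment when the algorithm chooses a point $x$, and let $k$ be the current leaf. As a function of $(v_j)_{j\ge k}$, the likelihood of this history is proportional to the product of the Gaussian likelihoods of the measurements made at leaf $k$. In particular, the $v_j$ with $j>k$ still have their prior law. For internal $j>k$, the event $t_j(x)>0$ requires $\langle v_j,x_\ell\rangle>\|x_\ell\|/2$, so it has probability at most $Ce^{-cd_1}$.

The conditional law of $v_k$ is Gaussian with covariance $\Sigma=(d_0I+J)^{-1}$. Here $J=\sum aa^{\mathsf T}/s^2$ runs over the measurements at this leaf, and $\tr J\le d_0^2/192$. Hence
\[
\Sigma\preceq I/d_0,\qquad\tr\Sigma\ge1-\tr J/d_0^2\ge1-1/192.
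\]
If $x_0=0$, then $t_k(x)=0$. Otherwise let $\Pi$ be the projection orthogonal to $x_0$. Conditionally, $\|\Pi v_k\|$ is a $d_0^{-1/2}$-Lipschitz function of a standard Gaussian vector, with second moment at least $\tr\Sigma-1/d_0$. By the Poincar\'e inequality, its squared mean is at least $1-1/192-2/d_0$. By concentration, $\|\Pi v_k\|^2\ge1-2/192$ except with probability $Ce^{-cd}$.

Under the prior, all leaves $j$ satisfy $1/4\le\|v_j\|^2\le1+1/192$, except with probability $CTe^{-cd}$. When both estimates hold,
\[
t_k(x)^2\le\|v_k\|^2-\|\Pi v_k\|^2\le3/192=1/64.
\]
At most $2n+1$ points are chosen. By a union bound, $v$ is admissible and each point is safe for the leaf that is current when it is chosen, except with probability $C(n+1)Te^{-cd_1}$. This is at most $1/4$ when $C_2$ is large enough.

\emph{Step 3: Return to the true oracle.}

With probability at least $1/2$, the experiment does not halt and the event of Step 2 holds. Run the algorithm on the true oracle with the same $v$, samples and internal randomness. On this event, Lemma \ref{truncate} and induction on the queries show that both runs receive the same answers. The true output is therefore safe, and Lemma \ref{gradient} applies. Averaging over the prior gives an admissible $v$ as claimed.

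\subsection{Proof of Theorems \ref{lower} and \ref{reuse}: Rescaling}

Put $\epsilon'=256\epsilon$, $R=C_1\epsilon'/L$, $\eta=h/R$ and $\bar G=G/\epsilon'$. Then $c\kappa\le\bar\kappa\le\kappa\le1+\sqrt d$. Let $T=2^m$ be the largest power of two with $C_1T\epsilon'R\le\Delta$. Assumption \ref{a4} gives $m\ge1$, $T\asymp L\Delta/\epsilon^2$ and $C_1m^3\le\bar G/2$. With $\Lambda=\log(L\Delta G^2/\epsilon^4)$, it also gives
\begin{equation}\label{dims}
m\le C\Lambda\le C\sqrt d\le Cd/\bar\kappa,\qquad d_1\ge cd/\Lambda\ge c\sqrt{C_0d}.
\end{equation}

Using the extended noise of Lemma \ref{noise}, give every device the sample loss
\[
f(\theta,\xi)=\epsilon'R\,\big(H(\theta/R)+n_\xi(\theta/R)\big).
\]
Its mean $F(\theta)=\epsilon'RH(\theta/R)$ satisfies Assumption \ref{a1} and has a global minimizer, by Lemma \ref{regular}. For a small absolute constant $c_3$, choose
\[
A^2=\frac{c_3\bar G^2\bar\kappa}d\quad\text{in model (a)},\qquad
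A^2=\frac{c_3\bar G^2\bar\kappa}{d\sqrt{\log(2\bar\kappa)}}\quad\text{in model (b)}.
\]
In model (b), the condition $G^2\ge C_0d\epsilon^2$ ensures that $A\ge2$. By Lemma \ref{noise} and (\ref{dims}), $\E\Lip(n_\xi)^2\le\bar G^2/4$. Since $\|\nabla H\|\le\bar G/2$, Assumption \ref{a2} holds.

Let $n_*=c_2Td^2A^2$. We have $\log((n_*+1)T)\le C(\Lambda+\log d)\le C\sqrt d$. By (\ref{dims}), the dimension condition of Lemma \ref{info} holds when $C_0$ is large enough. Thus every algorithm making at most $n_*$ queries has an instance on which $\|\nabla F(\hat\theta)\|\ge\epsilon'/128=2\epsilon$ with probability at least $1/2$. In model (b), this proves Theorem \ref{reuse}.

For Theorem \ref{lower}, use model (a) and suppose that $NpK\le n_*/8$. A single algorithm can simulate the protocol by drawing the packet losses itself and making only the queries that are delivered. Their expected number is $NpK$, so it exceeds $n_*$ with probability at most $1/8$. Let the simulation stop before exceeding $n_*$ queries, and apply the preceding conclusion to it. On the resulting instance, the protocol satisfies
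\[
\E\|\nabla F(\hat\theta)\|^2\ge\Big(\frac12-\frac18\Big)4\epsilon^2>\epsilon^2.
\]
Hence $K^*>n_*/(8Np)\ge c\,dL\Delta G^2\kappa/(Np\epsilon^4)$.

\subsection{Proof of Theorem \ref{floor}: Coarse Grids}\label{floorproof}

Let $u(x)=x^1\psi(2-2\|x\|^2)$, where $x^1$ is the first coordinate, and let $H_\pm=\tau\pm u$. These two functions are nonnegative, have first and second derivatives bounded by $C$, and agree for $\|x\|\ge1$. At every $x$,
\[
\tfrac12\big(\|\nabla H_+(x)\|^2+\|\nabla H_-(x)\|^2\big)=\|\rho(x)\|^2+\|\nabla u(x)\|^2\ge\tfrac13.
\]
Indeed, $\|\nabla u\|=1$ if $\|x\|^2\le1/2$, and $\|\rho\|^2\ge1/3$ otherwise.

Set $F_\pm(\theta)=2\epsilon R\,H_\pm((\theta-z)/R)$, with $R=C\epsilon/L$ and $z=(R/\sqrt d)(1,\ldots,1)$. Both noiseless instances satisfy Assumptions \ref{a1} and \ref{a2}. If $h\ge2R/\sqrt d$, every grid point is at distance at least $R$ from $z$, so $F_+$ and $F_-$ agree on the grid. The output of any protocol then has the same law on both instances. On one of them, its expected squared gradient norm is at least $4\epsilon^2/3$.

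\end{document}
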